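\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Learning Neural Distance Functions via Triplet Queries\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A triplet query asks a user which of two objects is closer to a third. Mahalanobis distance functions can be learned from polynomially many such queries, but the known bounds for general nonlinear distance functions are exponential in the dimension. We remove this dependence for $d(x,y)=\|\phi(x)-\phi(y)\|$, where $\phi$ is an unknown ReLU network with one hidden layer. With no general position assumption, a polynomial-time learner correctly orders every triplet in the unit ball whose two distances differ by more than $\omega$. Generic networks are learned exactly, and a distribution-free guarantee survives adversarial answers on near-ties. For networks of any depth whose linear pieces have rank at least two, we show that triplet queries compute numerical distances exactly, in one common unit and in polynomial time, although there may be exponentially many pieces. Neither the depth restriction in the first result nor the rank condition in the second can be dropped.
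\end{abstract}

\section{Introduction}

A retrieval system that serves a particular person has to find out which objects that person regards as alike. People are poor at reporting dissimilarity as a number and much better at comparing. Kumar and Dasgupta~\cite{KD} therefore study the following protocol for learning a distance function $d$ on $\R^p$:
\begin{itemize}
\item the learner chooses three points $(x,y,z)$;
\item the user reports the sign of $d(x,y)-d(x,z)$.
\end{itemize}
The goal is a distance function that gives the same answer on all triplets except near-ties.

They obtain two kinds of guarantee. A Mahalanobis distance is learned with about $p^2$ queries, up to a logarithmic factor. A general smooth distance is learned with about $N^2\log N$ queries, where $N$ is a covering number of the space. For a Lipschitz distance on the unit ball and additive tolerance $\omega$, the second bound exceeds $\omega^{-2p}$.

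The distance functions used in practice lie between these extremes. They have the form
\[
d_\phi(x,y)=\|\phi(x)-\phi(y)\|_2
\]
for a neural network $\phi:\R^p\to\R^D$. This raises two questions. Can such a distance be learned from triplets in polynomial time? And does a learner lose anything by receiving comparisons in place of numbers?

Our starting point is the idea of~\cite{KD} that a distance function is locally Mahalanobis. For a ReLU network this holds exactly on each linear piece, but three difficulties remain. There are exponentially many pieces. Triplets within a piece reveal its matrix only up to a scale that varies from piece to piece. And even the correctly scaled matrices do not determine $d_\phi$: the fold $(x_1,x_2)\mapsto(|x_1|,x_2)$ has the same local matrices as the identity. In~\cite{KD} the missing global information comes from sorting a cover. We obtain it by measuring how different pieces sit relative to one another.

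\paragraph{Informal theorem 1.} Let $\phi$ be any ReLU network with one hidden layer. In time polynomial in the size and norm of $\phi$ and in $1/\omega$, triplet queries yield a distance function that agrees with $d_\phi$ on \emph{every} triplet in the unit ball whose gap exceeds $\omega$. For generic weights, they yield $d_\phi$ itself on all of $\R^p$, up to a constant factor.

\medskip
Like the algorithms of~\cite{KD}, this one relies on exact answers to very close comparisons. A different algorithm does without them, at the price of a distributional guarantee.

\paragraph{Informal theorem 2.} Suppose that the user may answer adversarially whenever the gap is below an inverse polynomial threshold. Then the same distances are still learnable in polynomial time, under any distribution on triplets in the unit ball.

\medskip
With two hidden layers, the guarantee of the first theorem requires exponentially many queries even if the user reports numbers. For deep networks we therefore turn to the second question.

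\paragraph{Informal theorem 3.} Let $\phi$ be a ReLU network of any depth whose linear pieces have rank at least two. There is a constant $\lambda>0$ such that, for any $x$ and $y$, triplet queries compute $d_\phi(x,y)^2/\lambda$ exactly in polynomial time.

\medskip
So for these networks, comparative and numerical feedback are polynomially equivalent, up to the choice of unit. The statement fails if pieces of rank one are allowed.

\section{Related Work}

\paragraph{Learning a distance function.}
Mahalanobis distances have been learned from given triplets~\cite{SJ,JMN} and from queries~\cite{KD}. Kumar~\cite{Ku} recovers the Gram matrix of a network's features from triplet feedback, but there the triplets are presented in the space of activations, so the unknown distance is again Mahalanobis. Training networks on triplets is common practice~\cite{SKP}. We know of no earlier polynomial-time guarantee in the triplet query model when the hidden units are themselves unknown.

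\paragraph{Learning an embedding.}
Comparisons among points that fill out an open subset of $\R^D$ determine those points up to similarity~\cite{KL,AC}. Adaptive and geometric methods for finite sets appear in~\cite{JN,APA}. Here the image of $\phi$ may be a thin polyhedral surface in a space of unknown dimension, and the learner can reach it only through $\phi$.

\paragraph{Learning a network from queries.}
Given the \emph{values} of a network, Chen, Klivans and Meka~\cite{CKM} learn any one-hidden-layer ReLU network to small Gaussian square loss. Daniely and Granot~\cite{DG} recover shallow networks in general position exactly. Cryptanalytic attacks extract deep networks from values~\cite{CJM} or from class labels~\cite{CDG,CCH}; they are not worst-case guarantees. A triplet query reveals no value of the network, only the sign of a piecewise quadratic function of three inputs.

From this literature we borrow the search for breakpoints along a line, and from~\cite{CKM} the observation that units with nearby breakpoints on a random line nearly coincide. We also use symbolic perturbation~\cite{EM}, the recovery of gradient directions from comparisons (see, for example,~\cite{KNT}), and the optimality inequality for log-optimal portfolios~\cite{BC}.

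\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean unless marked, $\Ball$ is the closed unit ball of $\R^p$, and $\sigma(t)=\max(t,0)$. As in~\cite{KD}, a \emph{distance function} is any nonnegative $d$ with $d(x,x)=0$. The \emph{label} of the triplet $(x,y,z)$ is $\sgn(d(x,y)-d(x,z))\in\{-1,0,1\}$, and its \emph{gap} is $|d(x,y)-d(x,z)|$. The learner may query any triplet of rational points of $\R^p$.

\begin{definition}[additive approximation~\cite{KD}]
A distance function $d'$ is an \emph{$\omega$-additive approximation} of $d$ on $\Ball$ if the two give the same label to every triplet in $\Ball^3$ whose gap under $d$ exceeds $\omega$.
\end{definition}

\paragraph{ReLU networks.}
A ReLU network alternates affine maps with coordinatewise $\sigma$. Except in Section~\ref{sec:noise}, its parameters are rational and its matrices can be written out in at most $B$ bits. In particular $p$, $D$ and the number of units are at most $B$. The learner knows $p$ and the \emph{size} $B$. A procedure is \emph{efficient} if it takes time polynomial in $B$ and the bit length of its input, including the time to write its queries.

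\paragraph{Cells.}
Let $K=2^B$, and let $q\le K$ be the product of the denominators of the parameters. Under a fixed activation pattern, each coefficient of a preactivation or output is a sum, over paths, of products of distinct parameters. So $q$ times this coefficient is an integer of absolute value at most $K$.

Let $\cH$ be the set of \emph{all} hyperplanes that have an equation with integer coefficients in $[-K,K]$. The components of the complement of $\bigcup\cH$ are \emph{cells}, and their rational points are \emph{regular}. By induction on layers, $\phi$ is affine on the closure of each cell. For regular $z$, we write $L_z$ for this affine map and $J_z$ for its Jacobian, and set
\[
G_z=J_z^\top J_z,\qquad \lambda_z=\operatorname{tr}G_z .
\]
Thus $G_z$ is the local Mahalanobis matrix. The network is $BK$-Lipschitz.

We use two facts about rational numbers throughout. First, if the coordinates of $x$ have common denominator $Q$, then the closed $\ell_\infty$-ball of radius $r(x)=1/(2pKQ)$ about $x$ meets only those hyperplanes of $\cH$ that contain $x$. Second, a rational number with a known polynomial bound on its bit length can be found \emph{exactly} by polynomially many bisection steps, followed by continued fraction rounding~\cite[Chapter 5]{GLS}.

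The next lemma, proved in Appendix~\ref{app:measure}, discretizes a segment. Its $N$ is exponentially large, so the points are generated only on demand.

\begin{lemma}[progressions]\label{lem:prog}
Given rational $x\ne y$ and a positive integer $N_0$, one can efficiently compute a power of two $N\ge N_0$ and a vector $\xi$ with $\|\xi\|\le1/N_0$ such that the points
\[
z_j=x+\xi+(j/N)(y-x),\qquad 0\le j\le N,
\]
are regular and each step $[z_j,z_{j+1}]$ meets at most one hyperplane of $\cH$. Given $j$, one can efficiently compute a point that lies in the closures of the cells of both $z_j$ and $z_{j+1}$.
\end{lemma}

Along a progression we abbreviate $L_{z_j}$, $J_{z_j}$ and $\lambda_{z_j}$ to $L_j$, $J_j$ and $\lambda_j$.

\section{Additive approximation with one hidden layer}\label{sec:one}

\subsection{Three measurements}

The following lemmas hold at any depth and are proved in Appendix~\ref{app:measure}. The case $m=1$ of the first is an exact version of the Mahalanobis learner of~\cite{KD}.

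\begin{lemma}[cells that touch]\label{lem:cone}
Let $c$ be a rational point, and let $z_1,\dots,z_m$ be regular points whose cells have $c$ in their closures. One can efficiently compute all the matrices $J_{z_a}^\top J_{z_b}$ up to one common positive factor.
\end{lemma}

\begin{lemma}[triangulation]\label{lem:tri}
Let $z$ be regular with $\rank J_z\ge2$. One can efficiently compute $J_z^\top(\phi(x)-\phi(z))/\lambda_z$ for any rational $x$, and hence $J_z^\top J_y/\lambda_z$ for any regular $y$.
\end{lemma}

\begin{lemma}[mirror test]\label{lem:mirror}
Let $a$, $b$ and $m=(a+b)/2$ be regular, and suppose $L_a=L_m$. Then $(p+1)^2$ queries efficiently decide whether $L_b=L_m$.
\end{lemma}

\subsection{Locating hidden units and learning their Gram matrix}

For the rest of this section, $\phi(x)=\sum_{i=1}^k v_i\,\sigma(h_i(x))$, where $v_i\in\R^D$ and $h_i(x)=w_i\cdot x+b_i$. We call $\phi$ \emph{normalized} if $\sum_i\|v_i\|\|w_i\|\le1$, which makes it $1$-Lipschitz. The biases are unrestricted.

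Using $\sigma(-t)=\sigma(t)-t$, we merge units that share a hyperplane and discard trivial ones. Up to an added affine map, $\phi$ then has the same form, with $v_i\ne0$ and with distinct hyperplanes $H_i=\{h_i=0\}$. We call these hyperplanes \emph{walls}. Merging does not increase $\sum_i\|v_i\|\|w_i\|$. Any equation $h_i$ of a wall may be used, and the choice fixes $v_i$. For regular $y$ and $z$,
\begin{equation}\label{eq:jump}
L_z-L_y=\sum_{i:\ H_i\text{ separates }y\text{ from }z}\sgn(h_i(z))\,v_ih_i .
\end{equation}

A wall is \emph{located} if the learner knows an equation $h_i$ and regular points $z_i^{\pm}$, with $\pm h_i(z_i^\pm)>0$, that no other hyperplane of $\cH$ separates. The Jacobians $J_i^\pm$ at these points satisfy $J_i^+-J_i^-=v_iw_i^\top$.

Ordinary binary search for a wall would compare the affine maps at two distant points, which no single measurement above can do. Algorithm~\ref{alg:scan} arranges the search so that the hypothesis of the mirror test is established before each use.

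\begin{algorithm}[ht]
\caption{$\textsc{Scan}(a,b)$, for a dyadic block $[a,b]$ of a progression}\label{alg:scan}
\If{$b=a+1$}{return $\emptyset$ if $J_a=J_b$ and $\{a\}$ otherwise, using Lemma~\ref{lem:cone}\;}
$m\gets(a+b)/2$ and $W\gets\textsc{Scan}(a,m)$\;
\If{$W=\emptyset$ and the mirror test reports $L_b=L_m$}{return $\emptyset$\;}
return $W\cup\textsc{Scan}(m,b)$\;
\end{algorithm}

\begin{lemma}[chains]\label{lem:chain}
Given regular $y$ and $z$, one can efficiently locate a set of walls that separate $y$ from $z$, such that \eqref{eq:jump} remains true when the sum is restricted to this set. If the set is nonempty, then $J_y=J_i^s$ for a known member $i$ and a known sign $s$.
\end{lemma}

We call this set a \emph{chain} from $y$ to $z$. It may omit walls, but the omitted terms of \eqref{eq:jump} cancel exactly.

\begin{lemma}[Gram matrix]\label{lem:gram}
Let $o$ be regular, and let $F$ be a set of located walls. Suppose that the rows of $J_o$ and the normals $w_i$, $i\in F$, together span a space of dimension at least two. Then one can efficiently compute the Gram matrix of the columns of $J_o$ and the vectors $v_i$, $i\in F$, up to a positive factor.
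\end{lemma}

\begin{proof}[Proof outline]
Two walls that are not parallel meet, and Lemma~\ref{lem:cone} at a common point measures $v_i$ against $v_j$. Parallel walls never meet. To measure $v_j$ against an arbitrary cell, we move from that cell parallel to $H_j$ until $\phi$ has a nonzero derivative along $H_j$. If the new cell has rank at least two, we triangulate from it. If it has rank one, its range is spanned by that derivative, which changes only across walls that meet $H_j$. Lemmas~\ref{lem:chain} and~\ref{lem:gram} are proved in Appendix~\ref{app:one}.
\end{proof}

\subsection{Learning the distance up to additive approximation}

\paragraph{Distance model.}
For a feature map $\Psi$ and a matrix $M\succeq0$, let
\[
d_{\Psi,M}(x,y)^2=(\Psi(x)-\Psi(y))^\top M(\Psi(x)-\Psi(y)).
\]
Our features are coordinates and ReLU units, so $d_{\Psi,M}$ is again a neural distance function.

\begin{algorithm}[ht]
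\caption{Learning a one-hidden-layer distance function}\label{alg:main}
Draw a random segment, form a progression on it, and cut the progression into polynomially many equal dyadic blocks (Appendix~\ref{app:main}). Let $o$ be its midpoint\;
Run \textsc{Scan} on each block. Let $F$ be the set of walls found, oriented so that $h_i(o)<0$\;
\eIf{the rows of $J_o$ and the $w_i$, $i\in F$, span at least two dimensions}{
compute $M$ by Lemma~\ref{lem:gram}, and output $d_{\Psi,M}$ with $\Psi(x)=(x,(\sigma(h_i(x)))_{i\in F})$\;
}{
take a line through $0$ containing these vectors, sort a cover of its intersection with $\Ball$, and extend by nearest neighbor as in~\cite{KD}\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\phi$ be any normalized ReLU network with one hidden layer and size $B$, and let $\omega,\delta\in(0,1)$. Algorithm~\ref{alg:main} runs in time $\poly(B,1/\omega,1/\delta)$. With probability at least $1-\delta$, it outputs an $\omega$-additive approximation of $d_\phi$ on $\Ball$.
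\end{theorem}

\begin{proof}[Proof outline]
Within one block, the walls that \textsc{Scan} omits cancel as affine maps. They therefore contribute to $\phi(x)$ only when $x$ lies between two of them. They cross a random line at nearly the same place, so they nearly coincide on $\Ball$, and this contribution is uniformly small. Appendix~\ref{app:main} has the full proof.
\end{proof}

By rescaling, a ball of radius $R$ and a bound $\sum_i\|v_i\|\|w_i\|\le L$ replace $1/\omega$ by $LR/\omega$.

Say that $\phi$ is \emph{cancellation-free} if $\sum_{i\in U}\pm v_ih_i\not\equiv0$ for every nonempty set $U$ of walls and every choice of signs.

\begin{corollary}\label{cor:exact}
Suppose that $\phi$ is cancellation-free and is not a function of a single linear form. Then a deterministic learner outputs a positive multiple of $d_\phi$, on all of $\R^p$, in time $\poly(B)$.
\end{corollary}

When $p,k\ge2$, both hypotheses hold outside a proper algebraic subset of the parameter space. The conclusion is exact triplet equivalence, and so it includes the multiplicative approximation of~\cite{KD} for every $\omega$.

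\subsection{Learning from an imprecise user}\label{sec:noise}

A user is \emph{$\eta$-precise} if every triplet with gap greater than $\eta$ is labeled correctly. All other answers may be chosen adversarially. In this subsection the parameters of $\phi$ are real, the learner knows the number of units $k$, and time counts operations on real numbers.

\begin{theorem}\label{thm:noise}
There is a polynomial $\pi=\pi(p,k,1/\omega,1/\epsilon,1/\delta)$ with the following property, for all $\omega,\epsilon,\delta\in(0,1)$. Let $\phi$ be any normalized network with one hidden layer of $k$ units, and let $\mathcal D$ be any distribution on $\Ball^3$. Given unlabeled samples from $\mathcal D$ and a $(1/\pi)$-precise user, a polynomial-time learner outputs $d'$ such that, with probability at least $1-\delta$,
\[
\Pr_{s\sim\mathcal D}\big[\,s\text{ has gap}>\omega\text{ and }d'\text{ mislabels }s\,\big]\le\epsilon .
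\]
\end{theorem}

\begin{proof}[Proof outline]
The normal of a cluster of walls is close to a combination of eight gradients of squared distances. Comparisons reveal the directions of these gradients, and their lengths can be enumerated. This gives polynomially many candidate features. We then fit $M$ by maximizing a sum of logarithms of shifted margins. See Appendix~\ref{app:noise}; we have not tried to reduce the degree of the polynomial.
\end{proof}

By majority vote, the theorem also covers a user whose answers are independent and correct with probability at least $\frac12+c\min(\mathrm{gap},1)$, for a constant $c>0$.

\section{Numerical distances from triplets at any depth}\label{sec:deep}

A deep network can have exponentially many breakpoints on a single segment, so we cannot pass from one piece to the next. We can nevertheless measure across all of them.

\begin{theorem}\label{thm:deep}
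Let $\phi$ be a ReLU network of size $B$ and any depth. Let $o$ be regular and let $x_1,\dots,x_n$ be rational, each of bit length at most $b$. Suppose that the Jacobian has rank at least two on every cell whose closure meets one of the segments $[o,x_i]$. Then a deterministic polynomial-time algorithm computes all the numbers $d_\phi(x_i,x_j)^2/\lambda_o$ exactly, using $n\cdot\poly(B,b)$ triplet queries.
\end{theorem}

\begin{proof}[Proof outline]
We keep a list of cells whose scales are known relative to $\lambda_o$. Triangulation from them gives the projection of $\phi$ onto the span $V$ of their ranges. A cell whose range is not contained in $V$ lets us enlarge $V$, and this can happen at most $D$ times.

The main difficulty is that $\phi$ may leave $V$ only inside exponentially thin cells that we never probe. In that event the residual $\psi$, the part of $\phi$ orthogonal to $V$, is constant on each probed cell. We find a point whose projection is almost exactly equidistant from those of the two ends of the segment, and ask which end is closer to it. The answers either prove that $\psi$ changes on one side, or prove that it changes by the same amount on both. In the second case it suffices to examine the shorter side. Appendix~\ref{app:deep} has the full proof.
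\end{proof}

\begin{remark}
The unit $\lambda_o$ does not depend on the $x_i$. So if all pieces have rank at least two, any algorithm that adaptively asks for numerical distances can be run on triplets with polynomial overhead. This condition asks for two nonzero eigenvalues of the local Mahalanobis matrix, whereas the multiplicative guarantee of~\cite{KD} asks for $p$. It holds, for example, for leaky ReLU networks with generic weights in which every layer has width at least two: under each activation pattern, some $2\times2$ minor of the Jacobian is a nonzero polynomial in the weights.
\end{remark}

\section{Lower bounds}

The main restrictions in Theorems~\ref{thm:main} and~\ref{thm:deep} are necessary. Part (c) below uses the bump example of~\cite{CKM}. The proofs are in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
In (a)--(c), consider learners that succeed with probability at least $2/3$, and tell them the value of $\phi$ at every point they query.
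\begin{enumerate}
\item[(a)] For $1$-Lipschitz networks with two hidden layers and size $\poly(p)$, a $\frac1{10}$-additive approximation on $\Ball$ requires $2^{\Omega(p)}$ queries.
\item[(b)] The same holds for a single normalized unit, if queries are confined to $\Ball$.
\item[(c)] For normalized networks with $p=1$ and three units, an $\omega$-additive approximation on $\Ball$ requires $\Omega(1/\omega)$ queries, and exact triplet equivalence requires $2^{\Omega(B)}$.
\item[(d)] There are two networks with pieces of rank at most one that give every triplet the same label, although their distance functions are not proportional.
\end{enumerate}
\end{proposition}

\appendix

\section{Progressions and the three measurements}\label{app:measure}

\subsection{Proof of Lemma~\ref{lem:prog}}
Let $u=y-x$, and let $Q$ be a common denominator of $x$ and $y$. Put
\[
K'=2pK^2Q\lceil\|u\|_\infty\rceil,\qquad \varepsilon=\frac1{4K'QN_0},\qquad x'=x+(\varepsilon,\varepsilon^2,\dots,\varepsilon^p).
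\]
No nonzero affine function $g$ with integer coefficients in $[-K',K']$ vanishes at $x'$, because the first nonzero term of $g(x)+\sum_i(\partial_ig)\varepsilon^i$ outweighs the rest. In particular $x'$ is regular.

Suppose that two distinct hyperplanes $\{h=0\}$ and $\{h'=0\}$ of $\cH$ met the line $x'+\R u$ at the same point. Neither is parallel to the line, since $x'$ is regular. Then $Q[(\nabla h'\cdot u)h-(\nabla h\cdot u)h']$ would be a function $g$ as above that vanishes at $x'$. So distinct hyperplanes cross the line at distinct times $-h(x')/(\nabla h\cdot u)$. These times are fractions with denominators at most a computable integer $Q'$ of polynomial length.

Take a power of two $N>\max(2Q'^2,N_0,N_0\|u\|)$. Set $\theta=1/(2NQ')$ and $\xi=x'-x+\theta u$, so that $\|\xi\|\le1/N_0$. A fraction with denominator at most $Q'$ either equals $j/N$ or differs from it by at least $2\theta$. So $j/N+\theta$ is not a crossing time, and $z_j$ is regular. Two such fractions differ by at least $Q'^{-2}>2/N$, so each step contains at most one, and continued fractions find it. The corresponding point lies in both closures. If the step contains no such fraction, then $z_j$ does. \qed

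\subsection{Proof of Lemma~\ref{lem:cone}}
Let $Y$ consist of the points $z_a$ and $z_a+r(z_a)e_i$, for $a\le m$ and $i\le p$. For $y\in Y$, put $\alpha_y=\phi(y)-\phi(c)$ and $y[t]=c+t(y-c)$. Since $c$ and $y$ lie in one closed cell,
\[
\phi(y[t])=\phi(c)+t\alpha_y\qquad(0\le t\le1).
\]
The columns of the Jacobians are known combinations of the $\alpha_y$. It is therefore enough to find the Gram matrix of the $\alpha_y$ up to scale.

The query $(c,y,c)$ tells whether $\alpha_y=0$. Let $\alpha=\alpha_y\ne0$ and $\beta=\alpha_{y'}$. These vectors have polynomial bit length, so we can choose $\rho\in(0,1]$ of polynomial length with $\rho\|\beta\|\le\|\alpha\|/4$. For $s\in\{0,\frac14\}$ and $t\in[0,\frac12]$, the query $(y[s],y'[\rho],y[s+t])$ compares
\[
\|s\alpha-\rho\beta\|/\|\alpha\|\in[0,\tfrac12]
\]
with $t$. The square of this ratio is a rational of polynomial length, so bisection finds it exactly. The two values of $s$ give $\|\beta\|^2/\|\alpha\|^2$ and $\ip\alpha\beta/\|\alpha\|^2$. These ratios, over all pairs, determine the Gram matrix up to scale. \qed

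\subsection{Proof of Lemma~\ref{lem:tri}}
Lemma~\ref{lem:cone} with $c=z$ gives $G=G_z/\lambda_z$, since $G$ has trace one. Let $g=J_z^\top(\phi(x)-\phi(z))/\lambda_z$. If $\|h\|_\infty,\|e\|_\infty\le r(z)/2$, then
\[
d_\phi(x,z+h+e)^2-d_\phi(x,z+h-e)^2=4\lambda_z\,e^\top(Gh-g).
\]
Taking $e$ proportional to $e_i$ gives the signs of the coordinates of $Gh-g$. Taking $e$ proportional to $e_i-te_j$ and bisecting on $t$ gives their ratios exactly. So we obtain $Gh-g$ up to a positive factor.

With $h=0$, we learn either that $g=0$, or that $g=s\hat g$ for a known $\hat g\neq0$ and an unknown $s$. Because $\rank G\ge2$, some $h=\frac12r(z)e_i$ makes $Gh$ and $\hat g$ linearly independent. A nonzero multiple of $Gh-s\hat g$ then determines $s$. For the last claim, take differences between $x=y+r(y)e_i$ and $x=y$. \qed

\subsection{Proof of Lemma~\ref{lem:mirror}}
Write $L=L_a=L_m$, with Jacobian $J$, and let $\rho=\min(r(a),r(m),r(b))/3$. For all $s,t\in\{0,\rho e_1,\dots,\rho e_p\}$, query
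\[
(m+s,\ a+2s-t,\ b+t).
\]
The first point is the midpoint of the other two. Put $\Delta=J(b+t-m-s)$ and $E_t=(L_b-L)(b+t)$. The two distances are $\|\Delta\|$ and $\|\Delta+E_t\|$, so the label is $0$ exactly when
\[
\|E_t\|^2+2\ip{E_t}{J(b+t-m-s)}=0 .
\]
If $L_b=L$, all labels are $0$. Conversely, suppose all labels are $0$. Varying $s$ gives $J^\top E_t=0$, and the equation then gives $E_t=0$. So $L_b-L$ vanishes at $p+1$ affinely independent points. \qed

\section{Networks with one hidden layer}\label{app:one}

The procedures in this appendix feed the output of one efficient subroutine into another only a bounded number of times. All bit lengths therefore remain polynomial.

\subsection{Proof of Lemma~\ref{lem:chain}}
We claim that $\textsc{Scan}(a,b)$ returns indices $j_1<\dots<j_l$ with $L_{j_s}\ne L_{j_s+1}$ for each $s$, and
\begin{equation}\label{eq:chain}
L_a=L_{j_1},\qquad L_{j_s+1}=L_{j_{s+1}}\ \ (s<l),\qquad L_{j_l+1}=L_b .
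\end{equation}
For $l=0$ this is read as $L_a=L_b$.

If $b=a+1$, Lemma~\ref{lem:prog} supplies a point $c$ common to the two closed cells. Lemma~\ref{lem:cone} then gives $(J_b-J_a)^\top(J_b-J_a)$ up to scale. Since $L_a(c)=L_b(c)$, this matrix vanishes exactly when $L_a=L_b$. Otherwise the step crosses a wall $H_i$ and no other hyperplane, and the matrix equals $\|v_i\|^2w_iw_i^\top$. As $c\in H_i$, the wall is located.

For longer blocks the claim follows by induction. If $W=\emptyset$ then $L_a=L_m$, so the mirror test is valid. If the algorithm reaches its last line, the two lists of equalities concatenate.

A call that returns $\emptyset$ makes at most one recursive call, which also returns $\emptyset$. Indeed, a second call is made only if $W\ne\emptyset$ or $L_m\ne L_b$, and in both cases the output is nonempty. Each wall crosses the line at most once, so at each depth at most $k$ calls return a nonempty set. Hence there are $O((k+1)\log^2 2N)$ calls.

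For $y=z$ the lemma is trivial. Otherwise take a progression from $y$ to $z$ with $\|\xi\|\le\min(r(y),r(z))$, so that its ends lie in the cells of $y$ and $z$. Run $\textsc{Scan}(0,N)$. Summing the jumps in \eqref{eq:chain} gives the restricted form of \eqref{eq:jump}, and $L_0=L_{j_1}$ gives the last assertion. \qed

\subsection{Proof of Lemma~\ref{lem:gram}}
We will use the following identity. If $J$ has rank one, $G=J^\top J$ and $Ju\ne0$, then
\begin{equation}\label{eq:rankone}
J=(Ju)(Gu)^\top/(u^\top Gu).
\end{equation}
If $F=\emptyset$, the lemma follows from Lemma~\ref{lem:cone}. Otherwise let $Z=\{o\}\cup\{z_i^\pm:i\in F\}$, and compute chains from $o$ to all points of $Z$. A wall counts as parallel to itself.

\medskip\noindent\textbf{Case 1: all walls in $F$ and in these chains are parallel.}
Let $w$ be their common normal. By hypothesis there is a rational $u\perp w$ with $a=J_ou\ne0$, and Lemma~\ref{lem:cone} lets us find one. The chains show that $J_zu=a$ for all $z\in Z$. Take $\|a\|$ as the unit of length. Then $u^\top G_zu=1$, so Lemma~\ref{lem:cone} gives each $G_z$ exactly, and with it $\lambda_z$.

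Let $y,z\in Z$. If either Jacobian has rank at least two, Lemma~\ref{lem:tri} gives $J_y^\top J_z$. Otherwise both have rank one, and \eqref{eq:rankone} gives $J_y^\top J_z=(G_yu)(G_zu)^\top$. Since $J_i^+-J_i^-=v_iw_i^\top$, these products determine the Gram matrix.

\medskip\noindent\textbf{Case 2: two located walls, say $H_1$ and $H_2$, are not parallel.}
Take $\|v_1\|$ as the unit of length. For a located wall $H_i$ and a rational $c\in H_i$, define
\[
z_i^\pm(c)=c+\rho\,(z_i^\pm-c),
\]
where $\rho>0$ is small enough that both points are within $r(c)$ of $c$. With respect to a hyperplane of $\cH$ through $c$, these points lie on the same sides as $z_i^\pm$. With respect to any other hyperplane of $\cH$, they lie on the side of $c$. So they are regular, their closed cells contain $c$, and only $H_i$ separates them. Their Jacobians differ by $v_iw_i^\top$.

\smallskip\noindent\emph{Step 1: for all located walls we can compute $\|v_i\|^2$, and also $\ip{v_i}{v_j}$ if $H_i$ and $H_j$ are not parallel.}
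For such a pair, choose a rational $c\in H_i\cap H_j$. Lemma~\ref{lem:cone}, applied to $z_i^\pm(c)$ and $z_j^\pm(c)$, gives $\|v_i\|^2$, $\|v_j\|^2$ and $\ip{v_i}{v_j}$ up to a common factor. The pair $(1,2)$ fixes $\|v_2\|$. Every wall fails to be parallel to at least one of $H_1$ and $H_2$. This fixes all the norms, and hence all the factors.

\smallskip\noindent\emph{Step 2: we can compute $G_y$ for every regular $y$.}
For any located wall, the closed cells of $z_i^+$ and $z_i^-$ share the point $H_i\cap[z_i^-,z_i^+]$. So Lemma~\ref{lem:cone} and the known value of $\|v_i\|^2$ give $(J_i^\pm)^\top J_i^\pm$ and $(J_i^\pm)^\top v_i$ exactly. Since $J_1^+\ne J_1^-$, one of the two chains from $y$ to $z_1^\pm$ is nonempty. By Lemma~\ref{lem:chain}, $J_y=J_i^s$ for known $i$ and $s$.

\smallskip\noindent\emph{Step 3: we can compute $\ip{J_yu}{v_j}$ for every regular $y$, located $H_j$ and rational $u\perp w_j$.}
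A chain from $z_j^-$ to $y$ gives
\[
\ip{J_yu}{v_j}=\ip{J_j^-u}{v_j}+\sum_{i\text{ in the chain}}\sgn(h_i(y))\,(w_i\cdot u)\ip{v_i}{v_j}.
\]
The first term was found in Step 2. Walls parallel to $H_j$ contribute zero, and Step 1 handles the others.

\smallskip\noindent\emph{Step 4: we can compute $J_y^\top v_j$ for every regular $y$ and located $H_j$.}
Choose $l\in\{1,2\}$ with $H_l$ not parallel to $H_j$. Choose a rational $c\in H_l$ with $h_j(c)=h_j(y)$, and a rational $u\perp w_j$ with $w_l\cdot u\ne0$. The Jacobians at $z_l^\pm(c)$ differ by $v_lw_l^\top$. So one of these two points, call it $z$, has $J_zu\ne0$, and Step 2 tells us which.

The equation of any hyperplane of $\cH$ parallel to $H_j$ takes the same nonzero value at $c$ as at $y$. Such a hyperplane therefore does not separate $z$ from $y$. Hence a chain from $z$ to $y$ contains no wall parallel to $H_j$, and Step 1 gives $(J_y-J_z)^\top v_j$.

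It remains to find $J_z^\top v_j$. If $\rank J_z\ge2$, then Lemma~\ref{lem:tri} and Step 2 give $J_z^\top(J_j^+-J_j^-)=(J_z^\top v_j)w_j^\top$. If $\rank J_z=1$, then \eqref{eq:rankone} gives $J_z^\top v_j=\ip{J_zu}{v_j}\,G_zu/(u^\top G_zu)$, which is known from Steps 2 and 3.

\smallskip
Step 2 with $y=o$, and Step 4 with $y\in Z$ and $j\in F$, give every entry of the Gram matrix. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma adapts the random line argument of~\cite{CKM}.

\begin{lemma}\label{lem:line}
Consider at most $k$ affine functions $h_i$ with unit gradients $w_i$. Let $\beta,\delta\in(0,1)$, $\alpha=\delta/(8kp^2)$ and $0<\tau\le\delta\beta/(8k^2p^2)$. Draw $x_0$ and $u$ independently and uniformly from $[-\frac1{2p},\frac1{2p}]^p$, or from the centers of a subdivision of this cube into at least $4k^2/\delta$ equal parts per side. Put $g_i=h_i/(w_i\cdot u)$ and $t_i=-g_i(x_0)$. With probability at least $1-\delta$:
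\begin{enumerate}
\item[(i)] $|w_i\cdot u|\ge\alpha$ for all $i$;
\item[(ii)] $\|\nabla g_i-\nabla g_j\|\le\beta$ whenever $|t_i-t_j|\le2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be a nonconstant affine function, and let $x$ be uniform in a cube of side $1/p$. Conditioning on all coordinates but the one with the largest coefficient gives
\begin{equation}\label{eq:anti}
\Pr[\,|f(x)|\le t\,]\le 2tp^2/\|\nabla f\| .
\end{equation}
So (i) fails with probability at most $2k\alpha p^2=\delta/4$. Given $u$, apply \eqref{eq:anti} to $(g_i-g_j)(x_0)$ for each pair whose gradients differ by more than $\beta$. Then (ii) fails with probability at most $(k^2/2)\cdot4\tau p^2/\beta\le\delta/4$. On the grid, each of these at most $k^2$ events gains probability at most $\delta/(4k^2)$.
\end{proof}

Note that $\|x_0\|,\|u\|\le\frac12$, and that the line $x_0+tu$ crosses $\{h_i=0\}$ at time $t_i$.

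\paragraph{Parameters.}
We may assume that $1/\omega$ and $1/\delta$ are integers. Put $\varepsilon=\omega/12$ and $\beta=\varepsilon/3$. Draw $x_0$ and $u$ from the grid of Lemma~\ref{lem:line}, with $B$ in place of $k$. Let $T=3/\alpha$, and let $\ell\ge1$ be the least integer for which $\tau=2T/2^\ell$ satisfies the bound in that lemma. Form a progression from $x_0-Tu$ to $x_0+Tu$ with $N\ge2^\ell$ and $\|\xi\|\le\alpha\tau/2$. Cut it into $2^\ell=\poly(B,1/\delta)/\omega$ equal blocks. Its midpoint $o=x_0+\xi$ lies in $\Ball$ and is an endpoint of two blocks.

Orient every wall so that $h_i(o)<0$. Then $\phi=L_o+\sum_iv_i\sigma(h_i)$. Let $\phi_F=L_o+\sum_{i\in F}v_i\sigma(h_i)$. For the analysis, scale the equations so that $\|w_i\|=1$, and assume that (i) and (ii) hold. We claim that
\begin{equation}\label{eq:close}
\|\phi(x)-\phi_F(x)\|\le\varepsilon\qquad\text{for all }x\in\Ball .
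\end{equation}

\paragraph{Proof of \eqref{eq:close}.}
The line $o+tu$ crosses $H_i$ at time $t_i'=-g_i(o)$, and $|t_i'-t_i|\le\|\xi\|/\alpha\le\tau/2$. A wall that meets $\Ball$ has $|h_i(o)|\le2$. So $|t_i'|<T$, and it crosses some block. A wall that crosses no block therefore has $h_i<0$ throughout $\Ball$, and contributes nothing.

Fix a block, and let $U$ be the set of walls that cross it and are not in $F$. The block lies on one side of $o$. So the numbers $w_i\cdot u$, $i\in U$, have a common sign, and so do their coefficients in \eqref{eq:jump}. Subtracting the restricted form of \eqref{eq:jump} from the full one gives
\[
\sum_{i\in U}v_ih_i\equiv0 .
\]
For $i,j\in U$ we have $|t_i'-t_j'|\le\tau$, so (ii) applies and $|g_i-g_j|\le\tau+2\beta\le\varepsilon$ on $\Ball$.

Let $x\in\Ball$. If the values $h_i(x)$, $i\in U$, are all nonpositive or all nonnegative, then $\sum_{U}v_i\sigma(h_i(x))=0$. Otherwise the values $g_i(x)$ take both signs. Then $|h_i(x)|\le|g_i(x)|\le\varepsilon$ for every $i\in U$, and the sum has norm at most $\varepsilon\sum_U\|v_i\|$. Summing over blocks proves \eqref{eq:close}.

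\paragraph{The output.}
The row space of $J_o$ is the range of $G_o$, so Lemma~\ref{lem:cone} decides which branch to take. In the first branch, the output is a positive multiple of $d_{\phi_F}$. By \eqref{eq:close}, $|d_{\phi_F}-d_\phi|\le2\varepsilon$ on $\Ball^2$. So every triplet with gap above $4\varepsilon$ is labeled correctly.

In the second branch, let $\Pi$ be the orthogonal projection onto the chosen line. Then $\phi_F=\phi_F\circ\Pi$, so $\|\phi(x)-\phi(\Pi x)\|\le2\varepsilon$ on $\Ball$. Let $\mathcal C$ be a rational $\varepsilon$-cover of $\Pi\Ball$ with $O(1/\varepsilon)$ points, and let $c(x)\in\mathcal C$ be nearest to $\Pi x$. Then $\|\phi(x)-\phi(c(x))\|\le3\varepsilon$. Sort $\mathcal C$ by distance from each of its points, and output
\[
d'(x,y)=\#\{c\in\mathcal C:\ d_\phi(c(x),c)<d_\phi(c(x),c(y))\}.
\]
This gives $(x,y,z)$ the true label of $(c(x),c(y),c(z))$. Each distance has moved by at most $6\varepsilon$, so the label is correct whenever the gap exceeds $12\varepsilon=\omega$.

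The running time follows from Lemmas~\ref{lem:chain} and~\ref{lem:gram} and the number of blocks. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
Let $u=(1,2K,\dots,(2K)^{p-1})$. Every nonzero integer vector $w$ with entries in $[-K,K]$ has $|w\cdot u|\ge1$. So $o=-(K+1)u$ and $-o$ are regular, and every hyperplane of $\cH$ separates them. The walls omitted from a chain between them cancel in \eqref{eq:jump}, so none is omitted. The hypothesis of Lemma~\ref{lem:gram} holds, since otherwise $\phi=L_o+\sum_iv_i\sigma(h_i)$ would be a function of one linear form. The first branch of Algorithm~\ref{alg:main} now outputs a positive multiple of $d_\phi$. \qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Put $\gamma=\epsilon\omega^2/100$. We first construct a feature map $\Psi$ with polynomially many coordinates, each polynomially bounded on $\Ball$, such that
\begin{equation}\label{eq:feat}
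\sup_{x\in\Ball}\|\phi(x)-c-U\Psi(x)\|\le\gamma\quad\text{for some }c\text{ and some }U\text{ with }\|U\|_F^2\le2 .
\end{equation}

\subsection{Candidate features}
Discard constant units and scale so that $\|w_i\|=1$. Apply Lemma~\ref{lem:line} with the continuous distribution, with $\beta=\gamma/7$, with $\delta/3$ in place of $\delta$, and with the largest allowed $\tau$. Let $z_j=x_0+j\tau u$ for $|j|\le N:=\lceil3/(\alpha\tau)\rceil$; here $N$ is polynomial. Put $r=\delta/(6kp^2(2N+1))$. By \eqref{eq:anti}, except with probability $\delta/3$, we have $|h_i(z_j)|>r$ for all $i$ and $j$. Assume this, together with (i) and (ii). Then $\phi$ is affine within distance $r$ of $z_j$, with a Jacobian $J_j$ that satisfies $\|J_j\|_F\le1$.

Orient the units so that $h_i(x_0)<0$. As before, $\phi$ is an affine map with Jacobian $J_0$ plus $\sum_iv_i\sigma(h_i)$, and units that do not cross $[z_{-N},z_N]$ vanish on $\Ball$. Let $I_j$ be the set of units that cross $[z_j,z_{j+1}]$. For these units $w_i\cdot u$ has the sign $s_j$, where $s_j=1$ if $j\ge0$ and $s_j=-1$ otherwise. Define
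\[
\kappa_j=\sum_{i\in I_j}\|v_i\|,\qquad V_j=\sum_{i\in I_j}|w_i\cdot u|\,v_i,\qquad
\psi_{j,\nu}(x)=\sigma\big(s_j(\nu\cdot(x-x_0)-j\tau)\big).
\]
If $I_j\ne\emptyset$, let $\nu_j=\nabla g_i$ for one $i\in I_j$, so that $\|\nu_j\|\le1/\alpha$. For all $i\in I_j$ we have $\sigma(h_i)=|w_i\cdot u|\,\sigma(s_jg_i)$ and $g_i(x)=\nabla g_i\cdot(x-x_0)-t_i$. So (ii) gives, on $\Ball$ and for every $\nu$,
\[
\Big\|\sum_{i\in I_j}v_i\sigma(h_i)-V_j\psi_{j,\nu}\Big\|\le3\beta\kappa_j+2\|V_j\|\,\|\nu-\nu_j\| .
\]
It is therefore enough to construct lists $\mathcal N_j$, of polynomial size and norm, such that whenever $I_j\neq\emptyset$ some $\nu\in\mathcal N_j$ satisfies
\begin{equation}\label{eq:list}
\|V_j\|\,\|\nu-\nu_j\|\le\beta\kappa_j+\beta/k .
\end{equation}
Indeed, let $\Psi$ consist of the coordinates of $x$ and all $\psi_{j,\nu}$ with $\nu\in\mathcal N_j$. At most $k$ of the $I_j$ are nonempty, so the total error is at most $7\beta=\gamma$. Also $\|U\|_F^2=\|J_0\|_F^2+\sum_j\|V_j\|^2\le2$.

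We put $0$ in every list. This settles \eqref{eq:list} when $\|V_j\|\le\theta:=\alpha\beta/k$. Suppose $\|V_j\|>\theta$, and let
\[
\Delta=J_{j+1}-J_j=\sum_{i\in I_j}|w_i\cdot u|\,v_i\nabla g_i^\top .
\]
Then $\Delta u=V_j$ and $\|\Delta-V_j\nu_j^\top\|_F\le\beta\kappa_j$. So $\nu^*=\Delta^\top V_j/\|V_j\|^2$ satisfies $\|V_j\|\,\|\nu^*-\nu_j\|\le\beta\kappa_j$. As $\|V_j\|\le1$, it remains to list a vector within $\beta/k$ of $\nu^*$.

Define $\Gamma(a,z_l)=J_l^\top(\phi(a)-\phi(z_l))$, for $l\in\{j,j+1\}$ and for $a\in\{z_j,\,z_j+ru,\,z_{j+1},\,z_{j+1}+ru\}$. These eight vectors have norm at most one. We have
\[
rV_j=\phi(z_{j+1}+ru)-\phi(z_{j+1})-\phi(z_j+ru)+\phi(z_j).
\]
So $r\Delta^\top V_j$ is a fixed signed sum of the eight vectors, and $\nu^*$ is this sum times a scalar in $[0,1/(r\theta^2)]$. It suffices to have each vector to within $\zeta=r\theta^2\beta/(32k)$, and the scalar to within $\beta/(32k)$. We enumerate the scalar on a grid. Next we produce a polynomial list of candidates for each vector, and we put all the resulting combinations in $\mathcal N_j$.

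Let the user be $\eta$-precise with $\eta=r\zeta/(3p)$. This is inverse polynomial and at most $\gamma$. Fix $\Gamma=\Gamma(a,z)$. For $\|e\|\le2$,
\[
d_\phi(a,z-re/2)^2-d_\phi(a,z+re/2)^2=2r\,e\cdot\Gamma ,
\]
and both distances are at most one. So one query returns $\sgn(e\cdot\Gamma)$ whenever $|e\cdot\Gamma|>\eta/r$.

Try each of the $2p$ signed coordinate vectors $f$; one of them has $f\cdot\Gamma=\|\Gamma\|_\infty=:A$. For each $i$, bisect on $t\in[-1,1]$ using $e=e_i-tf$. For the right $f$, the current interval $[t_-,t_+]$ always satisfies
\[
t_-A-\eta/r\le\Gamma_i\le t_+A+\eta/r .
\]
After $\lceil\log_2(2r/\eta)\rceil$ steps, $|\Gamma_i-t_-A|\le2\eta/r$. Finally, enumerate $A\in[0,1]$ on a grid of mesh $\eta/r$. One candidate is within $3\eta/r$ of $\Gamma$ in every coordinate, and so within $\zeta$ in norm. This proves \eqref{eq:feat}.

\subsection{Fitting the matrix}
Let $m$ be the number of features, $\mathcal K=\{M\succeq0:\operatorname{tr}M\le2\}$, and $M^*=U^\top U\in\mathcal K$. For $s=(x,y,z)\in\Ball^3$, put $f(s)=d_\phi(x,y)^2-d_\phi(x,z)^2$. Define $f_M(s)$ in the same way from $d_{\Psi,M}$; it is linear in $M$. Since $d_\phi\le2$ on $\Ball^2$, \eqref{eq:feat} gives $|f_{M^*}-f|\le20\gamma$.

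Draw $n$ triplets from $\mathcal D$ and query them. For a sampled $s$ with answer $\ell_s$, let
\[
a_s(M)=\ell_sf_M(s)+25\gamma .
\]
We always have $\ell_sf(s)\ge-4\eta$, so $a_s(M^*)\ge\gamma$. If $s$ has gap above $\omega$, then $\ell_sf(s)\ge\omega^2$, so $a_s(M^*)\ge\omega^2$.

Let $M^\circ$ maximize the concave function $\Phi(M)=\sum_s\log a_s(M)$ over $\mathcal K$, where $\Phi=-\infty$ unless all $a_s$ are positive. First-order optimality says that
\begin{equation}\label{eq:kkt}
\sum_s a_s(M)/a_s(M^\circ)\le n\qquad\text{for all }M\in\mathcal K .
\end{equation}
Taking $M=M^*$ shows that $a_s(M^\circ)\ge\gamma/n$. The coefficients of $a_s$ are polynomially bounded. So the set of $M\in\mathcal K$ with $\Phi(M)\ge\Phi(M^\circ)-0.1$ contains a ball of inverse polynomial radius, and the ellipsoid method~\cite{GLS} finds a point $\hat M$ of this set in polynomial time. We output $d'=d_{\Psi,\hat M}$.

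Put $\rho_s=a_s(\hat M)/a_s(M^\circ)$. By \eqref{eq:kkt}, $\sum_s(\rho_s-1-\log\rho_s)\le0.1$. Each term is nonnegative, and a term exceeds $0.19$ if $\rho_s\le\frac12$. Hence every $\rho_s>\frac12$.

Suppose that a sampled $s$ has gap above $\omega$ and is mislabeled by $d'$. Then $a_s(\hat M)\le25\gamma$, so $a_s(M^\circ)\le50\gamma$ and $a_s(M^*)/a_s(M^\circ)\ge2/\epsilon$. With $M=M^*$ all terms of \eqref{eq:kkt} are positive, so there are at most $\epsilon n/2$ such triplets.

The sets $\{s:\ \text{gap}>\omega,\ \sgn(f(s))f_M(s)\le0\}$ are preimages of homogeneous halfspaces in $\R^{m\times m}$, intersected with a fixed set. Their VC dimension is at most $m^2$. By uniform convergence~\cite[Chapter 4]{AB}, with $n=O((m^2+\log(3/\delta))/\epsilon^2)$ all their empirical and true probabilities agree to within $\epsilon/2$, except with probability $\delta/3$. \qed

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

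The algorithm keeps a list $S$ of regular points $z$ for which $\rank J_z\ge2$ and $\lambda_z/\lambda_o$ is known. Initially $S=\{o\}$. Let $U$ be the matrix with blocks $J_z$, $z\in S$. Let $V$ be its range, $P$ the orthogonal projection onto $V$, and $\psi=(I-P)\phi$.

\paragraph{Projected distances.}
Lemma~\ref{lem:tri} gives $A=U^\top U/\lambda_o$. For rational $x$ and $y$ it also gives $g=U^\top(\phi(x)-\phi(y))/\lambda_o$. So, writing $A^+$ for the pseudoinverse, we can compute
\[
\hat d(x,y)^2/\lambda_o=g^\top A^+g,\qquad\text{where }\hat d(x,y)=\|P(\phi(x)-\phi(y))\| .
\]

We will give an efficient procedure that, for $x\in\{x_1,\dots,x_n\}\setminus\{o\}$, either adds a point to $S$ and increases $\dim V$, or certifies that $\phi(x)-\phi(o)\in V$. Certificates stay valid as $V$ grows, so after at most $n+D$ runs all the $x_i$ are certified. Then $d_\phi=\hat d$ on these points, and the $n$ vectors $U^\top(\phi(x_i)-\phi(o))/\lambda_o$ give all the distances. This proves the theorem.

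\paragraph{The progression.}
Put $\gamma=K^{-2}(BK^2)^{-B}$. Take a progression from $o$ to $x$ with
\begin{equation}\label{eq:fine}
2(BK)^2\|x-o\|^2/N<\gamma
\end{equation}
and with $\xi$ small enough for the following. First, $z_0$ lies in the cell of $o$, and $x$ lies in the closed cell of $z_N$. Second, the closed cell of each $z_j$ meets $[o,x]$, so that $\rank J_j\ge2$. The second requirement can be met with polynomial precision. Indeed, the $\ell_\infty$ distance from a closed cell to $[o,x]$ is the value of a linear program in $p+2$ variables with coefficients of polynomial length. By Cramer's rule it is either $0$ or at least $2^{-\poly(B,b)}$.

The progression does not depend on $S$. So all points added to $S$ have length $\poly(B,b)$.

\paragraph{Inspecting an index.}
Call $j$ \emph{inside} if $PJ_j=J_j$, \emph{orthogonal} if $PJ_j=0$, and \emph{oblique} otherwise. The index $0$ is inside. To classify $j$, compute $U^\top J_j/\lambda_o$ by Lemma~\ref{lem:tri}. If this is zero, $j$ is orthogonal. If not, then $J_z^\top J_j\ne0$ for some $z\in S$. Triangulating from $z_j$ gives $J_j^\top J_z/\lambda_j$, and comparison with $J_z^\top J_j/\lambda_o$ gives $\lambda_j/\lambda_o$. Now $j$ is inside exactly when $\|PJ_j\|_F^2=\lambda_j$, which we can test.

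If $j$ is oblique, we add $z_j$ to $S$, which enlarges $V$, and end the run. If $j$ is orthogonal, we bisect between $0$ and $j$, keeping an inside index on the left and an orthogonal one on the right. This search must meet an oblique index, which again ends the run. For otherwise it would reach an inside $i$ with $i+1$ orthogonal. The maps $L_i$ and $L_{i+1}$ agree on a hyperplane, so $J_{i+1}-J_i$ has rank at most one. Yet $P(J_{i+1}-J_i)=-J_i$ has rank at least two.

So as long as the run continues, every inspected index is inside.

\paragraph{The residual.}
For inside $i$ and $j$, put $R(i,j)=\|\psi(z_i)-\psi(z_j)\|^2$, so that
\[
d_\phi(z_i,z_j)^2=\hat d(z_i,z_j)^2+R(i,j).
\]
On the closed cell of an inside $z_j$, the map $\psi$ has the constant value $(I-P)L_j(0)$. This has two consequences.
\begin{enumerate}
\item[(R1)] If $j$ and $j+1$ are inside, then $\psi(z_j)=\psi(z_{j+1})$, because the two closed cells meet.
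\item[(R2)] Two values of $R$ are either equal or at least $\gamma$ apart. To see this, choose a basis $W$ of $V$ from the columns of the integer matrix $qU$. Then $\Delta=\det(W^\top W)\le(BK^2)^B$, the matrix $\Delta P$ is integral, and so is each vector $qL_j(0)$. So every value of $R$ is a multiple of $1/(q^2\Delta)\ge\gamma$.
\end{enumerate}

\paragraph{The subroutine $\textsc{Check}(i,j)$.}
Let $i\le j$ be inside. Unless an inspection ends the run, this subroutine either certifies that $R(i,j)=0$, or returns a \emph{witness}: a subinterval $[i',j']$ with inside endpoints and $R(i',j')>0$.

If $j-i\le1$, then $R(i,j)=0$ by (R1). Otherwise let
\[
f(m)=\hat d(z_m,z_i)^2-\hat d(z_m,z_j)^2=2\ip{P\phi(z_m)}{\phi(z_j)-\phi(z_i)}+\text{const}.
\]
We can compute the sign of $f$, and $f(i)\le0\le f(j)$. So bisection finds $m\in[i,j)$ with $f(m)\le0\le f(m+1)$. By \eqref{eq:fine} and the Lipschitz bound, $f(m+1)-f(m)<\gamma$.

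Inspect $m$ and $m+1$, and put $E=R(m,i)-R(m,j)$. By (R1), the queries $(z_m,z_i,z_j)$ and $(z_{m+1},z_i,z_j)$ return the signs of $f(m)+E$ and $f(m+1)+E$. By (R2), the first is positive exactly when $E>0$, and the second is negative exactly when $E<0$. So we know the sign of $E$.
\begin{itemize}
\item If $E>0$, then $[i,m]$ is a witness.
\item If $E<0$, then $[m+1,j]$ is a witness.
\item If $E=0$, then $R(i,m)=R(m+1,j)$. Run \textsc{Check} on the shorter of $[i,m]$ and $[m+1,j]$. If it returns a witness, return that witness. Otherwise both values are zero, and so $R(i,j)=0$ by (R1).
\end{itemize}
The length at least halves in each recursive call, so the depth is at most $\log_2N$.

\paragraph{The run.}
Inspect $N$ and call $\textsc{Check}(0,N)$. If it certifies that $R(0,N)=0$, then $\psi(x)=\psi(z_N)=\psi(z_0)=\psi(o)$, which is the required certificate.

Otherwise we hold a witness $[i,j]$, and $j-i\ge2$ by (R1). Inspect $m=\lfloor(i+j)/2\rfloor$, and call \textsc{Check} on $[i,m]$ and on $[m,j]$. Since $\psi(z_i)\ne\psi(z_j)$, the two calls cannot both certify zero. So we obtain a witness of length at most $\lceil(j-i)/2\rceil$, and we repeat. A witness of length one cannot exist. Hence within $\log_2N$ rounds some inspection enlarges $V$.

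A run thus makes $O(\log^3N)$ classifications and evaluations of $\hat d$, and $\log N=\poly(B,b)$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Parts (a)--(c) share one argument. Let $\phi_1,\dots,\phi_n$ be scalar networks that vanish at $0$, such that at most one is nonzero at any permitted query point. Suppose that $\phi_i(a_i)>\omega\ge0$ for some $a_i\in\Ball$. The triplet $(0,a_i,a_j)$ has opposite labels under $\phi_i$ and $\phi_j$, with gap above $\omega$ in both cases. So no output is correct for two targets.

Fix the random bits of a learner that makes $Q$ queries, and run it on the zero network. At most $3Q$ targets are nonzero at a queried point. On all the others the learner behaves identically, and it is correct for at most one of them. Its success probability on a uniformly random target is thus at most $(3Q+1)/n$, which forces $Q=\Omega(n)$.

For (a) and (b) we may assume $p=m^2$, by ignoring some coordinates. Two random points of $\{\pm1/m\}^p$ have inner product above $\frac12$ with probability at most $e^{-p/8}$, by Hoeffding's inequality. So there are $n=\lfloor e^{p/16}\rfloor$ such unit vectors $a_i$ with all $a_i\cdot a_j\le\frac12$ for $i\neq j$. They satisfy $\|a_i-a_j\|_1\ge m/2$ and $\|a_i+a_j\|\le\sqrt3$.

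\smallskip\noindent(a) Take $\phi_i(x)=\sigma(\frac14-\|x-a_i\|_1/m)$. These networks are $1$-Lipschitz and have two hidden layers. No two are nonzero at the same point, and $\phi_i(a_i)=\frac14$.

\smallskip\noindent(b) Take $\phi_i(x)=\sigma(a_i\cdot x-\frac78)$. Since $\sqrt3<\frac74$, no two are nonzero at the same point of $\Ball$, and $\phi_i(a_i)=\frac18$.

\smallskip\noindent(c) Let $s=1/(2n)$ and $a_i=(2i-1)s$, and take
\[
\phi_i(t)=\tfrac14\big[\sigma(t-a_i+s)-2\sigma(t-a_i)+\sigma(t-a_i-s)\big].
\]
These are disjoint tents of height $1/(8n)$ and size $O(\log n)$. Use $n=\lfloor1/(9\omega)\rfloor$ for the first claim. Use $\omega=0$ and $n=2^{\Omega(B)}$ for the second.

\smallskip\noindent(d) Let $\phi^\pm:\R\to\R^2$ interpolate $(-1,1)$, $(0,0)$, $(2,0)$, $(3,\pm1)$ linearly at times $0,1,2,3$, and be constant outside $[0,3]$. Both have $d(1,2)=2$, whereas $d(0,3)$ is $4$ for one and $\sqrt{20}$ for the other.

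Distances from a point on the middle segment are the same for both networks. From a point $(-s,s)$ on the first segment, distances to the first two segments are also the same, and the largest of them is attained at $(2,0)$. The squared distance to $(2+t,\pm t)$ has derivative $2(2+2t+s\mp s)>0$ in $t$. So in both networks the distance keeps increasing along the third segment, and the two orderings agree. Points on the third segment are handled symmetrically. \qed

\end{document}
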